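# The Price of Negative Attention in Deep Graph Neural Networks: Thresholds and Remedies

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative attention and node-adaptive hop attention have been proposed to keep graph attention expressive at large depth. We determine when they allow a network of unlimited depth, on a connected graph with $n$ nodes and $o(n^2)$ edges, to approximate every global attention matrix. Two numbers measure cancellation in the network: the relative size $a$ of its largest hop, and the normalized absolute weight $b$ of its attention paths. We prove a phase transition at $ab\asymp\sqrt n$. Below it, the minimax relative squared error with $q$ active hops tends to exactly $1/(q+1)$, a value attained without any negative coefficient. Above it, two hops drive the error to zero. Consequently, signed edge attention alone becomes useful at $b\asymp n^{1/2}$, and signed hop attention over nonnegative edge attention becomes useful at $a\asymp n^{1/4}$. We also show that, on low-degree graphs, softmax logits of order $\log n$ are necessary and sufficient when the number of hops is unrestricted.

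## 1. Introduction

Attention-based graph neural networks (GNNs) learn where each node should collect its information. Edge attention weighs the neighbors at one propagation step (Veličković et al., 2018; Bo et al., 2021). Hop attention weighs the results of different steps (Liu et al., 2020; Chien et al., 2021).

Lee et al. (2023) described both mechanisms through *cumulative attention matrices* and showed that these matrices degenerate with depth in several standard models. Their model, AERO-GNN, combines positive edge attention with signed, node-adaptive hop attention. Their guarantee for its cumulative attention is that a smoothness score can be kept positive, which a change of sign in one row already achieves. It leaves open which receptive fields the added mechanisms make available.

What do hop attention and negative attention add that depth cannot supply? Over-smoothing theorems concern positive coefficients bounded away from zero (Wu et al., 2023). At the other extreme, every matrix is a product of signed matrices supported on any given connected graph (Cheng, 2019), and $n$ complex factors suffice generically on Hamiltonian graphs (Kar et al., 2021). These factorizations give no control over how much of the propagated signal must cancel.

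We answer the question for the task of reproducing an arbitrary global attention matrix. Our contributions are the following.

1. **Lower bounds at every depth.** Negative attention gives no asymptotic minimax gain until $ab$ reaches order $\sqrt n$ (Theorem 1). On low-degree graphs, softmax logits of size $o(\log n)$ do no better in the worst case than the zero matrix (Theorem 3).
2. **Matching constructions.** We attain the error $1/(q+1)$ without cancellation, and vanishing error above the threshold (Theorem 4).

**Table 1.** Limiting minimax error with $q$ active hops (Corollary 1).

| Edge attention | Hop attention | Threshold | Below | Above |
|---|---|---|---|---|
| signed | signed, $q\ge2$ | $ab\asymp n^{1/2}$ | $1/(q+1)$ | $0$ |
| signed | $q=1$ | $b\asymp n^{1/2}$ | $1/2$ | $0$ |
| nonnegative | signed, $q\ge3$ | $a\asymp n^{1/4}$ | $1/(q+1)$ | $0$ |

## 2. Preliminaries

**Graphs and norms.** Asymptotics refer to a sequence of connected graphs $G$ on $[n]$ with $o(n^2)$ edges. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. We write $\|\cdot\|_1$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the entrywise $\ell_1$, operator and nuclear norms. Absolute values are entrywise, and $Q_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$.

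**Edge and hop attention.** A *network* of depth $k$ consists of real matrices $\mathcal A^{(1)},\dots,\mathcal A^{(k)}$, supported on the edges and the diagonal, and real diagonal matrices $\Gamma^{(0)},\dots,\Gamma^{(k)}$. Following Lee et al. (2023), set
$$F_\ell=\mathcal A^{(\ell)}\cdots\mathcal A^{(1)},\qquad T^{(\ell)}=\Gamma^{(\ell)}F_\ell,\qquad T=\sum_{\ell=0}^kT^{(\ell)},$$
with $F_0=I$. The network maps features $H^{(0)}$ to $TH^{(0)}$. Hop $\ell$ is *active* if $\Gamma^{(\ell)}\neq0$.

**Targets.** A *target* is a row-stochastic $n\times n$ matrix $P$. The *error* of a network is $\|T-P\|^2/\|P\|^2$. This is the relative mean squared output error on independent standardized features, with the coefficients held fixed.

## 3. Theoretical Analysis of Negative Attention

### 3.1 Measuring Cancellation

Each entry of $T$ is a sum over attention paths. The weight of a path is the product of its edge coefficients and its final hop coefficient. The total absolute weight is
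$$\Pi=\sum_{\ell=0}^k\mathbf 1^\top|\Gamma^{(\ell)}|\,|\mathcal A^{(\ell)}|\cdots|\mathcal A^{(1)}|\,\mathbf 1,$$
which is the $\ell_1$ path norm of Neyshabur et al. (2015).

**Definition 1.** Let $a,b\ge1$. A network has *budget* $(a,b)$ for $P$ if
$$\max_\ell\|T^{(\ell)}\|\le a\|P\|,\qquad \Pi\le bn\|P\|.$$
The *minimax error* $\mathcal E(q,a,b)$ is the supremum over targets of the infimum error over networks of any depth with this budget and at most $q$ active hops.

Throughout, $q$ is fixed, while $a$ and $b$ may depend on $n$.

**Remark 1.** Neither quantity changes when a rescaling in one layer is undone in the next. If no cancellation occurs, then $\|T^{(\ell)}\|\le\|T\|$ and $\Pi=\|T\|_1\le n\|T\|$. Such a network has budget $(2,2)$ whenever its error is at most one.

### 3.2 Two Problems That Depth Does Not Solve

**Problem 1: Insufficient cancellation.**

**Theorem 1.** *If $ab=o(\sqrt n)$, then $\mathcal E(q,a,b)\ge \frac1{q+1}-o(1)$. The bound persists if each layer may use a different graph with $o(n^2)$ edges.*

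The theorem covers all values of the coefficients, whichever attention function produces them. It follows from a deterministic statement: every such network is nearly orthogonal to a large subspace from a short list.

**Theorem 2.** *Fix $\zeta>0$, and let $m=o(n^2)$ and $ab=o(\sqrt n)$. For large $n$, there is a family of $e^{o(n^2)}$ subspaces of $\mathbb R^{n\times n}$, each of dimension at least $(\frac1{q+1}-\zeta)n^2$, with the following property. If a network has at most $m$ nonzero entries per layer, at most $q$ active hops, and*
$$\max_\ell\|T^{(\ell)}\|\le a\sqrt n,\qquad\Pi\le bn^{3/2},$$
*then $\|Q_{\mathcal L}T\|=o(\sqrt n)$ for some $\mathcal L$ in the family. The estimate is uniform over networks.*

The reason is that the $n$ node values at a layer have two uses. They hold partial outputs, and they retain inputs that will be needed later. The next lemma, a robust form of Sylvester's rank inequality, limits how far these uses can overlap. Let $r_\eta(M)$ count the singular values of $M$ exceeding $\eta>0$.

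**Lemma 1.** *Let $B$ have $n$ columns, let $F$ have $n$ rows, and let $\Phi,\Psi$ be nonnegative diagonal $n\times n$ matrices. Then*
$$r_\eta(B\Phi)+r_\eta(\Psi F)\le n+\frac2\eta\sqrt{\|BF\|_*\operatorname{tr}(\Phi\Psi)}.$$

In our application, the two factors under the root are $O(an)$ and $b\sqrt n$. Their product is $o(n^2)$ precisely when $ab=o(\sqrt n)$.

**Problem 2: Small logits.** Activating more hops weakens Theorem 1. This helps only if the edge attention can be sharp.

**Theorem 3.** *Let $G$ have maximum degree $n^{o(1)}$. Consider networks whose edge attention is a softmax over closed neighborhoods, with all logits bounded in absolute value by a given $o(\log n)$ sequence. Allow any depth, any number of active hops, and any signed hop attention with $\sum_\ell\|\Gamma^{(\ell)}\|_{\rm op}\le\exp(n^{1/3})$. The minimax error of this class tends to $1$.*

No spectral gap is assumed. Appendix A proves all statements of this section and the next.

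## 4. Proposed Remedies

### 4.1 Overview

Without cancellation, we reserve a fraction $1/(q+1)$ of the nodes as workspace. Each active hop reads this workspace and frees it for reuse.

With cancellation, a node can keep its input and carry a partial output as a small perturbation of it. Write $P=\Delta+L+U$ for the diagonal, strictly lower and strictly upper parts. Then
$$P=\left(\Delta-\varepsilon^{-1}I\right)+\varepsilon^{-1}(I+\varepsilon U)(I+\varepsilon L)-\varepsilon UL.\tag{1}$$
The triangular factors can be applied in place. The last term has an adequate approximation of rank $o(n)$. Varying $\varepsilon$ trades hop size against path weight.

### 4.2 Theoretical Guarantees

**Theorem 4.** *For large $n$, every target admits networks with the following properties. The estimates are uniform in $G$ and $P$.*

1. *Nonnegative coefficients, at most $q$ active hops, budget $(1,1)$, and error at most $\frac1{q+1}+o(1)$.*
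2. *For any $n^{-1/2}\le\varepsilon=o(1)$: two active hops, budget $(2/\varepsilon,\,4\varepsilon\sqrt n)$, and error $O(\varepsilon)$.*
3. *Nonnegative edge attention, three active hops, $a=2n^{1/4}$, and error $O(n^{-1/4})$.*
4. *For any fixed small $\zeta>0$: one active hop, budget $(1,C(\zeta)\sqrt n)$, and error $O(\zeta)$.*
5. *Softmax logits of size $O(\log n)$, at most $n$ active hops with coefficients in $[0,1]$, and error $o(1)$.*

**Corollary 1.**

- *(a) Let $q\ge2$ and $b\ge4$. Then $\mathcal E(q,a,b)\to\frac1{q+1}$ if $ab/\sqrt n\to0$, and $\mathcal E(q,a,b)\to0$ if $ab/\sqrt n\to\infty$.*
- *(b) Let $q=1$, with no restriction on $a$. The minimax error tends to $\frac12$ if $b/\sqrt n\to0$, and to $0$ if $b/\sqrt n\to\infty$.*
- *(c) Let $q\ge3$ and require nonnegative edge attention, with no restriction on $b$. The minimax error tends to $\frac1{q+1}$ if $a=o(n^{1/4})$, and to $0$ if $a\ge2n^{1/4}$.*

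Part (c) concerns the sign pattern used by AERO-GNN. Theorem 4(5) shows that the logarithmic scale in Theorem 3 is optimal.

## 5. Discussion

Work on graph filters asks which operators local iterations can implement (Segarra et al., 2017; Cheng, 2019; Kar et al., 2021). Our results determine the order of cancellation that universality requires when few hops are read.

Related costs appear elsewhere. Owen et al. (2019) give upper bounds on the extra states needed to implement a stochastic matrix by a Markov process. Boyar and Find (2012) study the size of cancellation-free linear circuits. Our lower bound allows unlimited size and polynomially large cancellation. Its sampling step is Maurey's method (Pisier, 1981), which Barron and Klusowski (2018) applied to network paths. Computing in occupied memory, as in (1), is in the spirit of catalytic computation (Buhrman et al., 2014).

The results have several limits.

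- They concern one head and linear propagation. Two summed heads can represent $P$ by computing one triangular part each.
- The constructions use polynomial depth and freely chosen coefficients. We do not claim that a particular scoring function expresses them or that training finds them.
- The budgets are relative to the target. A diffuse target has norm $O(1)$ while $\|I\|=\sqrt n$, so a large $a$ need not mean large hop coefficients.
- Theorem 3 does not cover the symmetric normalization of AERO-GNN, although Theorem 1 does.

The full behavior in the window $ab=\Theta(\sqrt n)$ remains open.

## Appendix A. Proofs

### A.1 Regarding Problem 1

**Proof of Lemma 1.** Put $t=r_\eta(B\Phi)$, $s=r_\eta(\Psi F)$ and $r=t+s-n$. We may assume $r>0$. Singular value decompositions give matrices with
$$XB\Phi Y=I_t,\qquad X'\Psi FY'=I_s,$$
where $X,Y'$ have operator norm at most $1/\eta$, and $Y,X'$ have operator norm at most one. Set $E=XBFY'$ and $D=X'\Psi\Phi Y$. Then
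$$\begin{pmatrix}XB\\X'\Psi\end{pmatrix}\begin{pmatrix}\Phi Y&FY'\end{pmatrix}=\begin{pmatrix}I_t&E\\D&I_s\end{pmatrix}.$$
The left side has rank at most $n$, and the right side has rank $t+\operatorname{rank}(I_s-DE)$. Hence $DE$ is the identity on a subspace of dimension $r$, so $\sigma_r(DE)\ge1$.

For $j=\lceil r/2\rceil$, the singular value inequality for products gives
$$1\le\sigma_{2j-1}(DE)\le\sigma_j(D)\sigma_j(E)\le\frac{\|D\|_*\|E\|_*}{j^2}\le\frac{\operatorname{tr}(\Phi\Psi)\|BF\|_*}{\eta^2j^2}.$$
Since $r\le2j$, the claim follows. ∎

**Sampling.** To *sample* a vector $x\ne0$ with $h$ draws, choose independent indices $i_1,\dots,i_h$ with probabilities $|x_i|/\|x\|_1$, and set
$$\hat x=\frac{\|x\|_1}h\sum_{j=1}^h\operatorname{sign}(x_{i_j})e_{i_j}.$$
For $x=0$, set $\hat x=0$. Then $\mathbb E\hat x=x$ and $\mathbb E\|\hat x-x\|^2\le\|x\|_1^2/h$. Moreover, $\hat x$ is a multiple of an integer vector of $\ell_1$ norm at most $h$.

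**Lemma 2.** *Fix $C$. Let $m=o(n^2)$ and $1/n\le\eta=o(1)$. There is a family of $e^{o(n^2)}$ triples of subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^n$ and $\mathcal N\subseteq\mathbb R^{n\times n}$ with the following property. Suppose that $T=BAF$ is $n\times n$, where $A$ is square of order at most $Cn$, and:*

- *the columns of $B$ and the rows of $F$ have $\ell_1$ norm at most $\sqrt n$;*
- *$A$ has at most $m$ nonzero entries, and $\|A\|_1\le\eta^4n$;*
- *$BA$ and $AF$ are within distance $C\eta\sqrt n$ of matrices of ranks at most $t$ and $s$, respectively.*

*Then some triple has $\dim\mathcal U\ge n-t$, $\dim\mathcal V\ge n-s$ and $\dim\mathcal N\le m$, and some $N\in\mathcal N$ satisfies*
$$\|Q_{\mathcal U}(T-N)Q_{\mathcal V}\|^2=O(\eta n).$$

**Proof.** We have $\|BA\|_1\le\eta^4n^{3/2}$. Sample $BA$ as one vector with $\lceil\eta n^2\rceil$ draws, and fix an outcome within $\eta\sqrt n$ of $BA$. Let $\mathcal U$ be the orthogonal complement of its leading $\min(t,n)$ left singular vectors. Break ties by a fixed rule depending only on the underlying integer matrix. Define $\mathcal V$ in the same way from $AF$, using right singular vectors. Optimality of the truncated singular value decomposition gives
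$$\|Q_{\mathcal U}BA\|,\ \|AFQ_{\mathcal V}\|\le(C+2)\eta\sqrt n.$$

Put $\rho_v=1+\sum_w|A_{vw}|$. Independently sample column $v$ of $B$ with $\lceil\eta n\rho_v\rceil$ draws, and each row of $F$ with $\lceil\eta n\rceil$ draws. Let $X=B-\hat B$ and $Y=F-\hat F$. The columns $x_v$ of $X$ and the rows $y_w$ of $Y$ are independent and centered, with
$$\mathbb E\|x_v\|^2\le\frac1{\eta\rho_v},\qquad\mathbb E\|y_w\|^2\le\frac1\eta.$$
Now
$$T-\hat BA\hat F=BAY+XAF-XAY.$$
In the squared norm of each term, the cross terms have mean zero. Therefore
$$\mathbb E\|Q_{\mathcal U}BAY\|^2\le\eta^{-1}\|Q_{\mathcal U}BA\|^2=O(\eta n),$$
$$\mathbb E\|XAFQ_{\mathcal V}\|^2\le\eta^{-1}\|AFQ_{\mathcal V}\|^2=O(\eta n),$$
$$\mathbb E\|XAY\|^2\le\eta^{-2}\sum_{v,w}A_{vw}^2/\rho_v\le\eta^{-2}\|A\|_1\le\eta^2n.$$
Some outcome thus satisfies the conclusion with $N=\hat BA\hat F$. Let $\mathcal N$ be spanned by the products of column $v$ of $\hat B$ with row $w$ of $\hat F$, over $(v,w)$ in the support of $A$.

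The triple is determined by $\min(t,n)$, $\min(s,n)$, the order and support of $A$, and four integer arrays. There are $e^{o(n^2)}$ possible supports. Together, the arrays have $D=O(n^2)$ entries and $\ell_1$ norm at most $h=O(\eta n^2)$. Their number is at most $\binom{2D+h}{h}=e^{o(n^2)}$. ∎

**Proof of Theorem 2.** Put $\eta=(ab/\sqrt n)^{1/4}$. Since $a,b\ge1$,
$$\Pi/n\le\eta^4n,\qquad a\le\eta^4\sqrt n.\tag{2}$$
We may assume that hop $k$ is active. Append a layer with $\mathcal A^{(k+1)}=\Gamma^{(k+1)}=0$.

*Step 1: a rank inequality at each layer.* Define
$$B_\ell=\sum_{j\ge\ell}\Gamma^{(j)}\mathcal A^{(j)}\cdots\mathcal A^{(\ell+1)}.$$
Let $\bar B_\ell,\bar F_\ell$ be obtained from $B_\ell,F_\ell$ by replacing every coefficient of the network by its absolute value. Set
$$\Phi_\ell=\operatorname{diag}(\bar F_\ell\mathbf 1)/\sqrt n,\qquad\Psi_\ell=\operatorname{diag}(\bar B_\ell^\top\mathbf 1)/\sqrt n.$$
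For $0\le\ell\le k$, put
$$K_\ell=\begin{pmatrix}B_{\ell+1}\mathcal A^{(\ell+1)}\\\Gamma^{(\ell)}\end{pmatrix},\qquad t_\ell=r_\eta(K_\ell\Phi_\ell),\qquad s_\ell=r_\eta(\Psi_\ell F_\ell).$$
Also put $s_{k+1}=0$.

The blocks of $K_\ell F_\ell$ are $\sum_{j>\ell}T^{(j)}$ and $T^{(\ell)}$. Thus $\|K_\ell F_\ell\|\le qa\sqrt n$ and $\|K_\ell F_\ell\|_*\le qan$. Also $\operatorname{tr}(\Phi_\ell\Psi_\ell)\le\Pi/n\le b\sqrt n$. Lemma 1 gives
$$t_\ell+s_\ell\le n+2\sqrt q\,\eta n.\tag{3}$$
Since $\Phi_0=I/\sqrt n$, we also have $t_0\le(qa/\eta)^2=o(n)$.

*Step 2: cutting the network.* For $1\le\ell\le k+1$,
$$T=B_\ell\mathcal A^{(\ell)}F_{\ell-1}+\sum_{j<\ell}\Gamma^{(j)}F_j.$$
Write this as $BAF$ with $A$ block diagonal, as follows. With $+$ denoting the pseudoinverse, factor the first term as
$$(B_\ell\Psi_\ell^+)\cdot(\Psi_\ell\mathcal A^{(\ell)}\Phi_{\ell-1})\cdot(\Phi_{\ell-1}^+F_{\ell-1}).$$
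Factor each active hop $j<\ell$ as
$$(\sqrt nI)\cdot(\Gamma^{(j)}\Phi_j/\sqrt n)\cdot(\Phi_j^+F_j).$$
These identities hold because a zero diagonal entry of $\Psi_\ell$ or $\Phi_j$ corresponds to a zero column of $B_\ell$ or a zero row of $F_j$.

The columns of $B$ and the rows of $F$ have $\ell_1$ norm at most $\sqrt n$. The matrix $A$ has at most $m+qn$ nonzero entries, and $\|A\|_1=\Pi/n\le\eta^4n$.

The blocks of $BA$ are the upper block of $K_{\ell-1}\Phi_{\ell-1}$ and the lower blocks of the matrices $K_j\Phi_j$. They are within $\eta\sqrt n$ of ranks at most $t_{\ell-1}$ and $t_j$, respectively. The blocks of $AF$ are $\Psi_\ell F_\ell$ and the matrices $T^{(j)}/\sqrt n$. By (2), $AF$ is within $(q+1)\eta\sqrt n$ of rank at most $s_\ell$. Hence Lemma 2 applies with $C=q+1$.

*Step 3: choosing the cut.* For each of the at most $q-1$ active hops $j<k$, put $x_j=t_j/n$. Define
$$g(u)=1-u-\sum_jx_j\mathbf 1[x_j\le u].$$
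Fix $u\in(0,1]$. Cut at the first $\ell$ with $t_\ell>un$, or at $k+1$ if there is none. For large $n$, we have $\ell\ge1$.

All earlier indices have $t_j\le un$. If $\ell\le k$, hop $k$ has no block of its own. If $\ell=k+1$, the first block vanishes. In both cases, the approximating rank of $BA$ is at most $(1-g(u))n$. Lemma 2 and (3) therefore give a triple with
$$\dim\mathcal U\ge g(u)n,\qquad\dim\mathcal V\ge(u-2\sqrt q\,\eta)n.$$

*Step 4: combining cuts.* Let $\lambda=1/(q+1)$, and fix an integer $J>2q/\zeta$. Apply Step 3 at $u_c=2\lambda c/J$ for $c=1,\dots,J$. This gives triples $(\mathcal U_c,\mathcal V_c,\mathcal N_c)$ and matrices $N_c\in\mathcal N_c$.

Put $d=\lfloor(2\lambda/J-2\sqrt q\,\eta)n\rfloor$. Since $\dim\mathcal V_c\ge cd$, we can successively choose mutually orthogonal subspaces $\mathcal V_c'\subseteq\mathcal V_c$ of dimension $d$, by a fixed rule. Set
$$\mathcal L=\bigoplus_{c=1}^J\left((\mathcal U_c\otimes\mathcal V_c')\cap\mathcal N_c^\perp\right).$$
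There are $e^{o(n^2)}$ possibilities for $\mathcal L$. The sum is orthogonal, so
$$\|Q_{\mathcal L}T\|^2\le\sum_c\|Q_{\mathcal U_c}(T-N_c)Q_{\mathcal V_c}\|^2=o(n).$$

The function $g$ has variation at most $q$ on $[0,1]$. Comparing a Riemann sum with its integral gives
$$\frac{\dim\mathcal L}{n^2}\ge\int_0^{2\lambda}g(u)\,du-\frac qJ-o(1).$$
Finally,
$$\int_0^{2\lambda}g(u)\,du=2\lambda-2\lambda^2-\sum_jx_j(2\lambda-x_j)_+\ge2\lambda-(q+1)\lambda^2=\lambda.\qquad∎$$

**Proof of Theorem 1.** Fix $p\in(0,1)$. Let $\xi$ have independent Bernoulli$(p)$ entries, and obtain $P$ by normalizing its rows. With probability tending to one, all row sums of $\xi$ are $(1+o(1))pn$. Then
$$\|pnP-\xi\|=o(n),\qquad\|\xi\|^2=(p+o(1))n^2.\tag{4}$$

For a fixed subspace $\mathcal L$, we have $\mathbb E\|Q_{\mathcal L}\xi\|^2\ge p(1-p)\dim\mathcal L$. Talagrand's inequality (1996) states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables deviates from its median by at least $x$ with probability at most $4e^{-x^2/4}$. It applies to $\|Q_{\mathcal L}\xi\|$, whose median is therefore within $O(1)$ of its root mean square. A union bound shows that, with probability tending to one,
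$$\|Q_{\mathcal L}\xi\|^2\ge p(1-p)\dim\mathcal L-o(n^2)$$
for every $\mathcal L$ in the family of Theorem 2. Fix such a $\xi$.

Take any admissible network. Multiply $P$ and all hop coefficients by $\sqrt n/\|P\|$, which preserves the error and the budget. For the subspace supplied by Theorem 2,
$$\|T-P\|\ge\|Q_{\mathcal L}P\|-\|Q_{\mathcal L}T\|\ge\sqrt{(1-p)(\lambda-\zeta)n}-o(\sqrt n).$$
Let $n\to\infty$, and then let $p,\zeta\to0$. ∎

### A.2 Regarding Problem 2

**Proof of Theorem 3.** The zero network has error one, so only the lower bound needs proof. Every coefficient on an edge or loop is at least $\mu=n^{-o(1)}$. Fix $\zeta\in(0,1)$, and put
$$t=\lceil\zeta n\rceil,\qquad h=\lceil9/\zeta\rceil,\qquad k_0=\lfloor\sqrt n\rfloor.$$
Pad the network with inactive hops so that $k\ge k_0$.

*The deep part has low approximate rank.* We compare minors with non-colliding walks, as in Karlin and McGregor (1959). Expand a $t\times t$ minor of $F_{k_0}$ by Cauchy–Binet, and bound each determinant by the corresponding permanent. The absolute value of the minor is then at most the probability that $t$ independent walkers, started at its row indices and moved by $\mathcal A^{(k_0)},\dots,\mathcal A^{(1)}$, never collide.

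Order any $t$ distinct nodes along a depth-first traversal of a spanning tree, and pair consecutive nodes. This gives $\lfloor t/2\rfloor$ disjoint pairs whose distances sum to at most $2n$. For large $n$, at least $t/5$ pairs have distance at most $h$. Each such pair collides within $h$ steps with probability at least $\mu^{2h}$, independently of the others. Repeating this every $h$ steps bounds each minor by
$$\exp\left(-\mu^{2h}(t/5)\lfloor k_0/h\rfloor\right)=\exp(-tn^{1/2-o(1)}).$$
The sum of the at most $4^n$ squared minors is at least $\sigma_t(F_{k_0})^{2t}$. Hence $\sigma_t(F_{k_0})\le\exp(-n^{1/2-o(1)})$.

Since $\|B_{k_0}\|_{\rm op}\le\sqrt n\exp(n^{1/3})$, the matrix $\sum_{\ell\ge k_0}T^{(\ell)}=B_{k_0}F_{k_0}$ is within $o(1)$ of rank at most $t$.

*The shallow part has a small net.* The sum $\sum_{\ell<k_0}T^{(\ell)}$ depends on $n^{3/2+o(1)}$ parameters. On the allowed parameter set, its Lipschitz constant is at most $n^{O(1)}\exp(n^{1/3})$. Its range therefore has an $o(1)$-net of size $\exp(n^{11/6+o(1)})=e^{o(n^2)}$.

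*A random target defeats both parts.* Take $\xi,P$ as in (4), and put $W=\xi-\mathbb E\xi$. By the preceding steps, $pn(P-T)$ is within $o(n)$ of
$$E=W-N-R,$$
where $N$ belongs to a fixed set of size $e^{o(n^2)}$ and $\operatorname{rank}R\le t$.

If the error is at most one, then $\|N+R\|\le2n$ for large $n$. Let $N'$ be $N$ minus a fixed best rank-$t$ approximation of $N$. Then $\|N'\|\le2n$ and $N+R=N'+R'$, where $\operatorname{rank}R'\le2t$ and $\|R'\|\le4n$.

By Hoeffding's inequality and a union bound, with probability tending to one, $\langle N',W\rangle=o(n^2)$ for all such $N'$. With probability tending to one, we also have the standard estimates $\|W\|_{\rm op}=O(\sqrt n)$ and $\|W\|^2=(p(1-p)+o(1))n^2$. Since $|\langle R',W\rangle|\le\sqrt{2t}\,\|R'\|\|W\|_{\rm op}$,
$$\|E\|\|W\|\ge\langle E,W\rangle\ge\|W\|^2-O(\sqrt\zeta)n^2-o(n^2).$$
Letting $n\to\infty$ and then $\zeta\to0$ bounds the limiting minimax error below by $1-p$. Now let $p\to0$. ∎

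### A.3 Regarding the Remedies

We regard node values as registers. Swaps along edges generate all permutations of a connected graph's nodes. We can therefore scale any register or add a multiple of any register to another, as in Cheng (2019). The swaps do not change path weights. Nonnegative operations need only nonnegative layers.

A random set of $r$ nodes has rows and columns containing, in expectation, at most a fraction $2r/n$ of $\|P\|^2$. We may thus reserve $r$ *spare registers* and replace $P$ by its restriction $P_0$ to the other nodes, with
$$\|P-P_0\|^2\le(2r/n)\|P\|^2.\tag{5}$$

**Proof of Theorem 4(1).** By (5), we may discard at most $q$ nodes and assume $n=(q+1)h$. Order the nodes randomly, and divide them into consecutive blocks $V_0,\dots,V_q$ of size $h$.

To *convert* register $i$, replace it by $\sum_jP_{ij}x_j$, summed over the registers $j$ that still hold their original inputs $x_j$, including $i$. Proceed as follows.

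1. Convert the registers of $V_0$ in order.
2. For $c=1,\dots,q-1$, read out the values currently held in $V_0$. Do so by permuting them to their destinations, using one active hop, and permuting back. Then overwrite $V_0$ with the values $\sum_{j\notin V_0}P_{ij}x_j$ for $i\in V_c$.
3. Convert $V_q$ in order. Read out the values held in $V_0$ and $V_q$ at their destinations with one final hop.

The matrix $T$ is $P$ with some entries deleted. These lie in the strict lower triangles of $V_0\times V_0$ and $V_q\times V_q$, and in $([n]\setminus V_0)\times V_0$. Their number is $h(h-1)+qh^2=h(n-1)$. Each off-diagonal entry is therefore deleted with probability $1/(q+1)$, and some order achieves the claimed error.

Each retained entry is carried by one path. The budget is consequently $(1,1)$. ∎

**Proof of Theorem 4(2) and 4(3).** Rescale so that $\|P\|=\sqrt n$. Reserve $r=\lceil\varepsilon n\rceil$ registers, and write $P_0=\Delta+L+U$ as in (1). Let $u_j$ be the columns of $U$ and $l_j^\top$ the rows of $L$. Then
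$$UL=\sum_ju_jl_j^\top,\qquad w:=\sum_j\|u_j\|\|l_j\|\le n/2.$$
Draw $r$ indices with probabilities $\|u_j\|\|l_j\|/w$. Let $S$ be the average of the corresponding matrices $wu_jl_j^\top/(\|u_j\|\|l_j\|)$, with $S=0$ if $w=0$. This estimator is unbiased, so some outcome satisfies
$$\|UL-S\|^2\le w^2/r\le n/(4\varepsilon),\qquad\|S\|\le n/2.$$

Use the following program.

1. Read out $(\Delta-I/\varepsilon)x$ at hop zero.
2. Store the sampled values $l_j^\top x$ in the spare registers.
3. Apply $I+\varepsilon L$ in place from the last row to the first. Then apply $I+\varepsilon U$ from the first row to the last.
4. Subtract $\varepsilon^2Sx$, using the spare registers, and read out with coefficient $1/\varepsilon$.

Then $T=P_0+\varepsilon(UL-S)$, whose error is $O(\varepsilon)$ by (5). The two hop matrices are
$$\Delta-I/\varepsilon\qquad\text{and}\qquad I/\varepsilon+L+U+\varepsilon(UL-S).$$
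Both have norm at most $2\sqrt n/\varepsilon$ for large $n$. Since $\|u_j\|_1\|l_j\|_1\le n\|u_j\|\|l_j\|$,
$$\Pi\le2n/\varepsilon+\|P_0\|_1+2\varepsilon nw\le2n/\varepsilon+n^{3/2}+\varepsilon n^2\le4\varepsilon n^2.$$
This proves part (2).

For part (3), take $\varepsilon=n^{-1/4}$ and change the last step. Read out with coefficient $1/\varepsilon$ without subtracting. Then overwrite the non-spare registers with $Sx$, and read out with coefficient $-\varepsilon$. The total $T$ is unchanged. All edge coefficients are nonnegative, because $P_0$ is. Every hop matrix has norm at most
$$\sqrt n/\varepsilon+\sqrt n+\varepsilon n/2\le2n^{1/4}\sqrt n.\qquad∎$$

**Proof of Theorem 4(4).** Again let $\|P\|=\sqrt n$. Reserve two sets of $\lceil\zeta n\rceil$ registers. Split the singular value decomposition of $P_0$ as $P_1+P_2$, where $\operatorname{rank}P_1\le\zeta n$ and $\|P_2\|_{\rm op}\le\zeta^{-1/2}$.

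Store the coordinates of $x$ along the right singular vectors of $P_1$ in the first spare set. Adding $P_1x$ at the end then costs path weight at most $n\|P_1\|_*\le n^2$.

Divide the non-spare nodes into at most $\lceil1/\zeta\rceil$ blocks of size at most $\lceil\zeta n\rceil$. Run block Gaussian elimination on $P_2$. At each pivot block, raise all singular values below $\sqrt\zeta$ to $\sqrt\zeta$. If a Schur complement has operator norm at most $K$, the next has operator norm at most $K+K^2/\sqrt\zeta$. We obtain
$$P_2+\Delta'=L'U',$$
where $\Delta'$ is block diagonal with $\|\Delta'\|^2\le\zeta n$. The factors $L',U'$ are block triangular, with operator norms at most a constant $K(\zeta)$.

Apply $U'$ from the first block row to the last, and then $L'$ in the reverse order. Compute each new block in the second spare set and copy it back. The path weight is
$$\mathbf 1^\top|L'||U'|\mathbf 1\le K(\zeta)^2n^2.$$
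Add $P_1x$ and read out once. The error is $O(\zeta)$, and $\Pi\le(1+K(\zeta)^2)n^2$.

If $\|T\|>\|P\|$, scale the readout down until the norms agree. This is projection onto a ball containing $P$, so it increases neither the error nor the path weight. ∎

**Proof of Theorem 4(5).** Let $C$ be a cyclic permutation matrix. Then $P=\sum_{j=0}^{n-1}D_jC^j$ for nonnegative diagonal matrices with $\sum_jD_j=I$. Each application of $C$ takes $O(n^2)$ edge swaps, so this gives an exact network of depth $O(n^3)$.

Mix every layer, with weight $n^{-5}$, with uniform attention on closed neighborhoods. All edge and loop coefficients are then at least $n^{-6}$, so logits of size $O(\log n)$ produce them. Each row of $T$ changes by $O(n^{-2})$ in $\ell_1$. Since $\|P\|\ge1$, the error is $o(1)$. ∎

**Proof of Corollary 1.** Below each threshold, Theorem 4(1) supplies the upper bound.

For (a), the lower bound is Theorem 1. Above the threshold, pass to subsequences on which $a$ is bounded or tends to infinity. In the first case, $b/\sqrt n\to\infty$, and Theorem 4(4) applies for every small $\zeta$. In the second case, use Theorem 4(2) with $\varepsilon=\max(2/a,n^{-1/2})$.

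For (b), a network with one active hop and error at most one has $\|T^{(\ell)}\|\le\|T\|\le2\|P\|$ for every $\ell$. Apply Theorem 1 with $a=2$ below the threshold, and Theorem 4(4) above it.

For (c), nonnegative edge attention gives $\Pi=\sum_\ell\|T^{(\ell)}\|_1\le qan\|P\|$. Apply Theorem 1 with $b=qa$ below the threshold, and Theorem 4(3) above it. ∎
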